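\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Short self-contained proofs of explicit confidence bands and
intervals based on random Bernstein polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove from first principles, with the original constants, the confidence
bands and intervals of Adell, Alcal\'a, and Sang\"uesa for a distribution
function on $[0,1]$ and its derivatives. The bands were originally deduced from
the Dvoretzky-Kiefer-Wolfowitz inequality with Massart's constant. Here, both the
bands and that inequality are obtained by adding one atom of explicit mass to the
sampling distribution. No martingale theory or saddle point argument is needed.
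The intervals are obtained by writing each estimator as a sample mean, which also
removes an incorrect estimate from the original proof.
\end{abstract}

\section{Introduction}

Bernstein polynomials turn the empirical distribution function $Y_n$ of a sample
from $F$ into a smooth estimator $B_m(Y_n;x)$, whose derivatives estimate those of
$F$. The large sample behaviour of such estimators has long been studied (see, for
instance, Vitale \cite{vitale}, Babu et al.\ \cite{babu}, and Leblanc
\cite{leblanc}). Adell et al.\ \cite{aas} obtained results for a fixed sample
size. Their paper has two main theorems, namely, a confidence band for $F^{(k)}$,
$k\geq 0$ (\cite[Theorem 4.1]{aas}), and a confidence interval for $F^{(k)}(x)$,
$k\geq1$ (\cite[Theorem 6.2]{aas}). The purpose of this note is to give simple and
complete proofs of both.

The band is derived in \cite{aas} in a few lines from the
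Dvoretzky-Kiefer-Wolfowitz (D-K-W) inequality \cite{dkw} with the sharp constant,
\begin{equation}\label{dkw}
P\left(\|Y_n-F\|>\epsilon\right)\leq 2e^{-2n\epsilon^2},\qquad \epsilon>0,
\end{equation}
so that all of its difficulty lies in \eqref{dkw}. The same is true of the later
bands for kernel estimators in \cite{aas2}. The first proof of \eqref{dkw}, by
Massart \cite{massart}, is long and technical. Reeve \cite{reeve} found a much
shorter one, which also gives a stronger local result. He applies Doob's
inequality to the reverse martingale
\begin{equation}\label{weight}
(1+\lambda)^{-n}\left(1+\frac{\lambda}{F(x)}\right)^{nY_n(x)},
\end{equation}
obtains $\lambda$ from a saddle point, whose existence is shown by an implicit
function theorem and a fixed point argument, and concludes with a Pinsker-type
inequality. A further elementary proof of \eqref{dkw} has been posted by Le Boudec
\cite{leboudec}. Its full text was not available to us, so we cannot compare it
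step by step with ours, and we claim no priority for any step the two may share.

We keep Reeve's weight \eqref{weight}, but read it as the density produced by
adding a mass $\lambda$ to the sampling distribution. The maximal inequality then
amounts to adding up the measures of disjoint sets. The main simplification is
that no saddle point has to be found. The explicit value
\begin{equation}\label{lambda}
\lambda=-\frac{\epsilon}{\phi'(4\epsilon)},\qquad\text{where}\quad
\phi(\theta)=\frac{\theta}{e^\theta-1},\quad \theta>0,
\end{equation}
works for all $x$ at once, by the convexity of $\phi$ and the computation behind
Hoeffding's bound \cite{hoeffding} for one binomial variable.

The intervals are derived in \cite{aas} from a concentration inequality for
subordinated stochastic processes, proved on a product of two probability spaces
by means of a generalized H\"older inequality. We use instead the familiar fact
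(cf.\ \cite{babu,leblanc}) that, at a fixed point, a Bernstein estimator is a mean
of independent copies of one bounded random variable. Only its second moment has
to be estimated.

Notation is fixed in Section \ref{senot}, the results are stated in Sections
\ref{seband}--\ref{seder}, and Section \ref{seconc} sums up. All the proofs are in
Appendix \ref{seapp}. They do not rely on any result from the works cited.

\section{Random Bernstein polynomials}\label{senot}

Let $k\geq0$, $n\geq 1$, and $m>\max(k,1)$ be integers, let $0<\alpha<1$, and let
$\|\cdot\|$ be the supremum norm. Let $X,X_1,\dots,X_n$ be independent
$[0,1]$-valued random variables with common law $\mu$ and continuous distribution
function $F$. For a bounded Borel function $g$, we write
\[
D_n(g)=\frac1n\sum_{r=1}^n g(X_r)-\E g(X).
\]
Thus, the empirical distribution function satisfies $Y_n(y)-F(y)=D_n(1_{[0,y]})$.

The Bernstein polynomial of $f:[0,1]\to\mathbb R$ is
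\[
B_m(f;x)=\sum_{l=0}^m p_{m,l}(x)f(l/m),\qquad
p_{m,l}(x)=\binom ml x^l(1-x)^{m-l}.
\]
Put $\Delta f(y)=f(y+1/m)-f(y)$ and $(m)_k=m!/(m-k)!$. Repeated use of
$p_{m,l}'=m(p_{m-1,l-1}-p_{m-1,l})$ gives the classical formula
\begin{equation}\label{deriv}
B_m^{(k)}(f;x)=(m)_k\sum_{l=0}^{m-k}p_{m-k,l}(x)\,\Delta^kf(l/m).
\end{equation}
If $F\in C^k[0,1]$, the estimation error splits as
\begin{equation}\label{split}
B_m^{(k)}(Y_n;x)-F^{(k)}(x)=B_m^{(k)}(Y_n-F;x)+b_{m,k}(x),
\end{equation}
where the bias is
\[
b_{m,k}(x)=B_m^{(k)}(F;x)-F^{(k)}(x)
=\frac{(m)_k}{m^k}B_{m,k}(F^{(k)};x)-F^{(k)}(x).
\]
The last expression, recorded only to match the statements in \cite{aas}, involves
the Bernstein-Kantorovich operator
\[
B_{m,k}(f;x)=\sum_{l=0}^{m-k}p_{m-k,l}(x)\int_{[0,1]^k}
f\left(\frac{l+v_1+\dots+v_k}{m}\right)dv,\qquad B_{m,0}=B_m.
\]
It follows from \eqref{deriv} and the fundamental theorem of calculus.

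\section{Confidence bands}\label{seband}

The first main theorem is \cite[Theorem 4.1]{aas}. Here and below, $m$ may be any
degree satisfying the hypotheses, in particular the smallest one, which is the
choice made in \cite{aas}.

\begin{thm}\label{thband}
Let $F\in C^k[0,1]$ and $l_{k,\alpha}(m)=2^k(m)_k\sqrt{2\log(2/\alpha)}$. If
$\|b_{m,k}\|\leq l_{k,\alpha}(m)/(2\sqrt n)$, then
\[
P\left(\left\|B_m^{(k)}(Y_n;\cdot)-F^{(k)}\right\|
>\frac{l_{k,\alpha}(m)}{\sqrt n}\right)\leq\alpha .
\]
\end{thm}

The estimator depends on $Y_n$ only through the nodes $l/m$. It is therefore enough
to control finitely many nested sets. The next result, in which $\mu$ may be any
probability measure on $\mathbb R$, does so.

\begin{prop}\label{prchain}
For any Borel sets $C_1\subseteq\dots\subseteq C_M$ and any $\epsilon>0$,
\[
P\left(\max_{1\leq j\leq M}D_n(1_{C_j})\geq\epsilon\right)\leq e^{-2n\epsilon^2}.
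\]
\end{prop}

Although we do not need \eqref{dkw}, it follows at once. Apply Proposition
\ref{prchain} to the half-lines $(-\infty,y]$, and then to their complements, with
$y$ ranging over a finite set. Letting this set increase to $\mathbb Q$ and using
right-continuity, we get
$P(\sup_y\pm(Y_n(y)-F(y))>\epsilon)\leq e^{-2n\epsilon^2}$ for each sign and every
$\epsilon>0$.

\section{Confidence intervals for $F$}\label{seint}

From now on, $x\in(0,1)$ is fixed in all statements about intervals, and
\[
\tau(\epsilon)=(1+\epsilon)\log(1+\epsilon)-\epsilon,\qquad
l_\alpha=\sqrt{3\log(2e^{1/3}/\alpha)}.
\]
Suppose in this section that $0<F<1$ on $(0,1)$. Write $\sigma^2(y)=y(1-y)$ and
$q_m(x)=1-x^m-(1-x)^m$. The following statements contain \cite[Theorem 5.1 and
Corollary 5.3]{aas}.

\begin{thm}\label{thF}
For any $\epsilon>0$,
\begin{multline*}
P\left(|B_m(Y_n;x)-F(x)|\geq\epsilon B_m(\sigma^2(F);x)+|b_{m,0}(x)|\right)\\
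\leq2\exp\left(-\frac{n}{q_m(x)}B_m(\sigma^2(F);x)\,\tau(\epsilon)\right).
\end{multline*}
\end{thm}

\begin{cor}\label{coF}
Suppose that $n\sigma^2(F(x))\geq l_\alpha^2$,
\[
B_m(\sigma^2(F);x)-\sigma^2(F(x))\leq\frac{\sigma^2(F(x))}{l_\alpha^2},
\qquad\text{and}\qquad |b_{m,0}(x)|\leq l_\alpha\frac{\sigma(F(x))}{\sqrt n}.
\]
Then,
\[
P\left(|B_m(Y_n;x)-F(x)|\geq\Big(2l_\alpha+\frac1{l_\alpha}\Big)
\frac{\sigma(F(x))}{\sqrt n}\right)\leq e^{-2/3}\alpha .
\]
\end{cor}

\section{Confidence intervals for $F^{(k)}$}\label{seder}

Now let $k\geq1$ and $F\in C^k[0,1]$, with $\rho=F'>0$ on $(0,1)$. Set
\[
c_k=\binom{2(k-1)}{k-1},\qquad
d_k=\binom{k-1}{\lfloor k/2\rfloor}=\max_j\binom{k-1}{j},
\]
\[
r_k(m)=\frac{md_k}{(m)_kc_k},\qquad s_k(m)=(m)_k\sqrt{\frac{c_k}{m}}.
\]
With $I_i=(i/m,(i+1)/m]$, the operator in \cite[formula (63)]{aas} reads
\begin{equation}\label{L}
L_{m,k}(\rho;x)=\frac m{c_k}\sum_{l=0}^{m-k}p_{m-k,l}(x)
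\sum_{j=0}^{k-1}\binom{k-1}{j}^2\int_{I_{l+j}}\rho(u)\,du .
\end{equation}
The counterpart of Theorem \ref{thF} is \cite[Theorem 6.1]{aas}.

\begin{thm}\label{thtail}
For any $\delta>0$,
\begin{multline*}
P\left(\left|B_m^{(k)}(Y_n;x)-F^{(k)}(x)\right|
\geq\delta L_{m,k}(\rho;x)+|b_{m,k}(x)|\right)\\
\leq2\exp\left(-\frac{nL_{m,k}(\rho;x)}{(m)_kd_kr_k(m)}\,\tau(r_k(m)\delta)\right).
\end{multline*}
\end{thm}

We come to the second main theorem.

\begin{thm}\label{thint}
Suppose that
\begin{equation}\label{hyp}
\frac mn\leq\frac{c_k\rho(x)}{l_\alpha^2d_k^2},\quad
L_{m,k}(\rho;x)-\rho(x)\leq\frac{\rho(x)}{l_\alpha^2},\quad
|b_{m,k}(x)|\leq l_\alpha\sqrt{\frac{\rho(x)}n}\,s_k(m).
\end{equation}
Then,
\[
P\left(\left|B_m^{(k)}(Y_n;x)-F^{(k)}(x)\right|\geq
\Big(2l_\alpha+\frac1{l_\alpha}\Big)\sqrt{\frac{\rho(x)}n}\,s_k(m)\right)
\leq e^{-2/3}\alpha .
\]
\end{thm}

This is slightly stronger than \cite[Theorem 6.2]{aas}, where the second condition
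in \eqref{hyp} is two-sided and the probability is bounded by $\alpha$.

\begin{rem}\label{regap}\rm
The original proofs of these two theorems use the bound $|Z(y)|\leq d_k$ in
\cite[Lemma A.2]{aas}, where $Z(y)$ has the law of $\Delta^k(Y_1-F)(y)$. This bound
can fail. For $k=2$ and $F(y)=y^2$, we have $d_2=1$, whereas $Z(y)=-1-2/m^2$ with
positive probability. The bound does hold before centering, and that is all we
shall use.
\end{rem}

\section{Conclusions}\label{seconc}

The simplifications obtained are the following.
\begin{enumerate}[(a)]
\item The confidence band no longer rests on a quoted form of the D-K-W
inequality. Its whole proof is one inequality of calculus and one change of
measure, and these prove the sharp D-K-W inequality as well.
\item In comparison with \cite{reeve}, formula \eqref{lambda} replaces the
construction of a saddle point and the Kullback-Leibler estimates. No filtration or
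conditional expectation appears.
\item The confidence intervals follow from Jensen's inequality and the classical
exponential bound for a sample mean. This dispenses with subordinated processes
and repairs the step discussed in Remark \ref{regap}.
\end{enumerate}

\appendix
\section{Appendix. Proofs}\label{seapp}

We begin with the bands. In the following lemma, the convexity of $\phi$ plays the
role of a concavity property used in \cite[Lemma 3]{reeve}, and estimate
\eqref{upper} is Hoeffding's \cite{hoeffding}.

\begin{lem}\label{lecalc}
Let $\epsilon>0$. The number $\lambda$ in \eqref{lambda} is positive, and
\[
\left(1+\frac\lambda t\right)^{t+\epsilon}\geq(1+\lambda)\,e^{2\epsilon^2},
\qquad t>0 .
\]
\end{lem}

\begin{proof}
For $\theta>0$, the trapezoidal rule gives
$e^\theta-1<\theta(e^\theta+1)/2<\theta e^\theta$. Hence,
\[
\phi'(\theta)=\frac{e^\theta-1-\theta e^\theta}{(e^\theta-1)^2}<0,\qquad
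\phi''(\theta)=e^\theta\,\frac{\theta(e^\theta+1)-2(e^\theta-1)}{(e^\theta-1)^3}>0 .
\]
Thus $\lambda>0$, and the convex function $\lambda\phi(\theta)+\epsilon\theta$ has
its minimum at $4\epsilon$, where its derivative vanishes by \eqref{lambda}. Taking
$\theta=\log(1+\lambda/t)$, we obtain
\begin{equation}\label{lower}
(t+\epsilon)\log(1+\lambda/t)=\lambda\phi(\theta)+\epsilon\theta
\geq\lambda\phi(4\epsilon)+4\epsilon^2 .
\end{equation}
Next, let $p=\lambda/(e^{4\epsilon}-1)$ and $h(s)=\log(1+p(e^s-1))$, $s\geq0$. Since
$h(0)=0$, $h'(0)=p$, and $h''=h'(1-h')\leq1/4$, Taylor's formula yields
\begin{equation}\label{upper}
\log(1+\lambda)=h(4\epsilon)\leq4\epsilon p+2\epsilon^2
=\lambda\phi(4\epsilon)+2\epsilon^2 .
\end{equation}
Subtract \eqref{upper} from \eqref{lower} and exponentiate.
\end{proof}

The splitting according to a last index in the next proof is the usual device
behind maximal inequalities.

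\begin{proof}[Proof of Proposition \ref{prchain}]
A $\mu$-null set almost surely contains no observation, so we may assume that
$t_j=\mu(C_j)>0$ for all $j$. Regard $X_1,\dots,X_n$ as the coordinates of
$\mathbb R^n$, with $P=\mu^{\otimes n}$. Let $N_j$ be the number of coordinates
lying in $C_j$, and let $A_j$ be the set on which $j$ is the largest index such that
$N_j\geq n(t_j+\epsilon)$. The sets $A_j$ partition the event under consideration.

Fix $a\in C_1$, take $\lambda$ from \eqref{lambda}, and consider the measures
\[
\nu=\mu+\lambda\delta_a,\qquad \nu_j=\mu+\frac{\lambda}{t_j}\,\mu(\,\cdot\cap C_j),
\]
where $\delta_a$ is the unit mass at $a$. They agree outside $C_j$ and give the same
mass to $C_j$. Hence, they have the same image under the map that sends $C_j$ to $a$
and fixes all other points. Applying this map to every coordinate changes none of
$N_j,\dots,N_M$, and so does not affect membership in $A_j$. Therefore,
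\[
\nu^{\otimes n}(A_j)=\nu_j^{\otimes n}(A_j)
=\int_{A_j}\left(1+\frac\lambda{t_j}\right)^{N_j}dP
\geq(1+\lambda)^ne^{2n\epsilon^2}P(A_j),
\]
by Lemma \ref{lecalc}. Since the $A_j$ are disjoint and $\nu^{\otimes n}$ has total
mass $(1+\lambda)^n$, summing over $j$ gives $\sum_jP(A_j)\leq e^{-2n\epsilon^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thband}]
Let $\epsilon=\sqrt{\log(2/\alpha)/(2n)}$. Apply Proposition \ref{prchain} to the
intervals $[0,l/m]$, $0\leq l\leq m$, and to their complements in reverse order.
With probability at least $1-2e^{-2n\epsilon^2}=1-\alpha$, we have
$|Y_n-F|\leq\epsilon$ at every node $l/m$. In that case, \eqref{deriv} gives
\[
\left\|B_m^{(k)}(Y_n-F;\cdot)\right\|\leq(m)_k2^k\epsilon
=\frac{l_{k,\alpha}(m)}{2\sqrt n}.
\]
It remains to add the bias, according to \eqref{split}.
\end{proof}

We turn to the intervals. Part (a) below is Bennett's inequality \cite{bennett} in
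its known form with uncentered second moments (cf.\ \cite[Theorem 2.9]{blm}). We
include the standard proof.

\begin{lem}\label{leben}
Let $g$ be a Borel function with $|g|\leq1$, and let $v,w,\epsilon>0$.
\begin{enumerate}[(a)]
\item If $\E g(X)^2\leq v$, then
$P(|D_n(g)|\geq v\epsilon)\leq2e^{-nv\tau(\epsilon)}$.
\item If $nw\geq l_\alpha^2$ and $\E g(X)^2\leq(1+l_\alpha^{-2})w$, then
\[
P\left(|D_n(g)|\geq(l_\alpha+1/l_\alpha)\sqrt{w/n}\right)\leq e^{-2/3}\alpha .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $\theta>0$, the exponential series gives
$e^{\theta g}\leq1+\theta g+(e^\theta-1-\theta)g^2$, so that
$\E e^{\theta g(X)}\leq\exp(\theta\E g(X)+v(e^\theta-1-\theta))$. By independence and
Markov's inequality,
\[
P(D_n(g)\geq v\epsilon)\leq\exp\left(nv(e^\theta-1-\theta-\theta\epsilon)\right).
\]
Taking $\theta=\log(1+\epsilon)$ and repeating the argument for $-g$ proves (a).

For (b), use (a) with $v=(1+l_\alpha^{-2})w$ and $\epsilon=l_\alpha/\sqrt{nw}\leq1$.
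As $\tau(0)=\tau'(0)=0$ and $\tau''(s)=1/(1+s)\geq1-s$, we have
$\tau(\epsilon)\geq\epsilon^2/2-\epsilon^3/6\geq\epsilon^2/3$. The bound in (a) is thus
at most $2e^{-(l_\alpha^2+1)/3}=e^{-2/3}\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thF} and Corollary \ref{coF}]
Since $Y_n-F$ vanishes almost surely at $0$ and $1$, we have
$B_m(Y_n-F;x)=q_m(x)D_n(g)$, where
\[
g=\sum_{l=1}^{m-1}\frac{p_{m,l}(x)}{q_m(x)}\left(1_{[0,l/m]}-F(l/m)\right).
\]
This is a convex combination. Hence $|g|\leq1$ and, by Jensen's inequality,
$\E g(X)^2\leq v:=B_m(\sigma^2(F);x)/q_m(x)$. In view of \eqref{split}, the theorem
follows from Lemma \ref{leben}(a). The corollary follows from Lemma \ref{leben}(b),
applied to $q_m(x)g$ with $w=\sigma^2(F(x))$, because $q_m(x)\leq1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thtail} and \ref{thint}]
We have $\Delta(Y_n-F)(i/m)=D_n(1_{I_i})$. Expanding the other $k-1$ differences in
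\eqref{deriv}, we get $B_m^{(k)}(Y_n-F;x)=(m)_kd_kD_n(g)$, where
\[
g=\sum_{l=0}^{m-k}p_{m-k,l}(x)\,g_l,\qquad
g_l=\frac1{d_k}\sum_{j=0}^{k-1}(-1)^{k-1-j}\binom{k-1}{j}1_{I_{l+j}} .
\]
The intervals $I_i$ are disjoint, so $|g_l|\leq1$ and $|g|\leq1$. For the same reason,
Jensen's inequality and \eqref{L} give
\[
\E g(X)^2\leq\sum_{l=0}^{m-k}p_{m-k,l}(x)\,\E g_l(X)^2
=\frac{c_kL_{m,k}(\rho;x)}{md_k^2}=\frac{L_{m,k}(\rho;x)}{(m)_kd_kr_k(m)}=:v .
\]
Lemma \ref{leben}(a) with $\epsilon=r_k(m)\delta$, together with \eqref{split},
proves Theorem \ref{thtail}.

Finally, let $w=c_k\rho(x)/(md_k^2)$. The first two conditions in \eqref{hyp} say
that $nw\geq l_\alpha^2$ and $v\leq(1+l_\alpha^{-2})w$. Since
$(m)_kd_k\sqrt w=s_k(m)\sqrt{\rho(x)}$, Theorem \ref{thint} follows from Lemma
\ref{leben}(b), identity \eqref{split}, and the third condition in \eqref{hyp}.
\end{proof}

\end{document}
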